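# Twelve Virtual Channels Suffice for Deadlock-Free Shortest-Path Routing in Undirected Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint routing and switch placement produces irregular on-chip networks whose routes are short and loop-free. Such routes can still deadlock, and the usual remedies either lengthen them or use a number of virtual channels that may grow with the network. We prove that neither is necessary in the plane. Every connected undirected planar network with positive link lengths has a deadlock-free routing that gives each pair of nodes an exact shortest path and uses at most 12 virtual channels per link direction. The routing is computable in polynomial time. For store-and-forward switching, 74 buffers per node suffice, whatever the degrees. Two consequences follow for the floorplan model of Gailhard et al., with arbitrary blockages. If the budget allows a switch at every point of the extended Hanan grid, some globally optimal design is deadlock-free with 12 virtual channels. Under any budget, every design can be made deadlock-free without virtual channels or new switches, at the cost of an absolute constant factor in wirelength and in each route length.

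## 1 Introduction

A network-on-chip must connect fixed components around blockages while keeping both its wires and its routes short. Gailhard et al. [1] formalize this task as a joint optimization of switch positions and routes. Their search preserves validity, meaning that each communicating pair always has one loop-free route.

Hardware needs a further guarantee. A packet holds one link while it waits for the next, so several loop-free routes can block each other forever [2]. One remedy forbids certain turns [3], which can lengthen the routes that were just optimized. Another splits each link into *virtual channels*, which share its wires but have separate buffers [4, 5]. This keeps the routes, but the known general bounds on the number of channels grow with the network.

Meshes and tori avoid the dilemma because their coordinates put the channels in a natural order. A network fitted to an arbitrary floorplan has no such coordinates. This raises the question of *whether planarity alone allows exact shortest paths with a fixed number of channels*.

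In this work, we show that it does. Our starting point is the common-subpath property used in [1]: two routes agree between any two switches that they share. We combine it with a hierarchy of regions whose depth may be large, but in which each link needs channels at only three levels. We contribute the following:

- Every connected undirected planar network with positive lengths has a deadlock-free routing, with one shortest path per pair, that uses at most 12 virtual channels per link direction (Theorem 4.1).
- The same networks need at most 74 buffers per node under store-and-forward switching. The channel bound extends to networks with few crossings or small genus (Section 6.1).
- In the model of [1], deadlock freedom costs no length when 12 channels and enough switches are available. It costs at most a constant factor with a single channel and any switch budget (Section 6.2).

## 2 Related Work

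**Regular topologies.** Ordering resources to prevent deadlock goes back to Merlin and Schweitzer [6] for buffers and to Dally and Seitz [2] for channels. Constant resources suffice for shortest-path routing on meshes [7], rings and tori [8], and triangular lattices [9]. Meshes with suitably shaped faults can be handled with a constant number of channels if detours are allowed [10]. These constructions use the lattice structure.

**Irregular topologies.** Up\*/down\* routing [3] needs no virtual channels, but does not preserve distances. Mendlovic and Matias [11] characterize the directed networks that have a deadlock-free routing when lengths are ignored. Awerbuch, Kutten and Peleg [12] trade buffers against stretch. LASH [4], DFSSSP [5] and the recent LASH-PAT [13] retain shortest paths by distributing them over channels.

Two general bounds are available for exact shortest paths. One channel per hop of the longest route always suffices (see [11]). Also, each tree of an exact tree cover needs one channel, so the covers of Gupta, Kumar and Rastogi [14] give $O(\sqrt n)$ channels on $n$-vertex planar graphs. We know of no earlier bound for all planar networks that is independent of $n$.

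**Planar tools.** The restricted way in which planar shortest paths cross is a classical tool, for example in [15]. We also borrow contour orders of plane trees, and the description of cells by sign vectors from the theory of line arrangements. The single-channel floorplan result uses Steiner point removal [16], light planar spanners [17], and a greedy clustering familiar from facility location. The proof of the main theorem needs only elementary plane topology.

## 3 Problem Formulation

**Notations.** An edge $\{u,v\}$ has two *darts*, $(u,v)$ and $(v,u)$. The reverse of a dart $d$ is $\bar d$. For a word $U$ of darts, $\overline U$ is obtained by reversing the word and each dart in it.

**Basic definitions.** A *network* is a finite, connected, simple, undirected graph with positive edge lengths. Planar networks come with a fixed polygonal drawing. A vertex is *outer* in a subgraph if it lies on the unbounded face of that subgraph.

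### 3.1 Problem Setting

In the model of [1], a floorplan contains rectangular blockages, whose interiors are forbidden, and fixed terminals. Certain initiator–target pairs of terminals must communicate. A *design* places at most $S_{\max}$ switches and gives each pair a simple route. A route has at least one intermediate vertex, and all of its intermediate vertices are switches.

Two vertices that are consecutive on some route form a *link*, whose length is their obstacle-avoiding rectilinear distance. Links may cross. The cost is

$$L_{\mathrm{wire}}+\lambda L_{\mathrm{route}},\qquad \lambda\ge 0, \tag{1}$$

where $L_{\mathrm{wire}}$ counts each link once and $L_{\mathrm{route}}$ is the sum of the route lengths. The *extended Hanan grid* is formed by the horizontal and vertical lines through terminals and blockage corners. We write $\mathcal H$ for its set of admissible intersection points.

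### 3.2 Objective

A routing *with $q$ channels* equips each dart with at most $q$ channels, and selects one channel on each dart of each route. Its *dependency graph* has an arc from one channel to another whenever a route uses them consecutively. Following [2], we call the routing *deadlock-free* if this graph is acyclic. The case $q=1$ uses no virtual channels. Our aim is to keep $q$ small without lengthening any route.

**Example 3.1.** On a cycle $s_1,\dots,s_5$ with unit lengths, each path $(s_j,s_{j+1},s_{j+2})$, with indices modulo 5, is the only shortest path between its ends. With one channel, these five loop-free routes create a dependency cycle. So planar networks can need two channels.

## 4 Method

**Overview.** We cut the network along all shortest paths between its outer vertices, and recurse on the resulting cells. A route first passes through cells in a fixed order, then follows one of two sweeps around a tree, and finally passes through cells in the opposite order. An edge used by a sweep disappears from the recursion within three levels. All proofs are in Appendix A.

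**Theorem 4.1 (Twelve channels).** Every planar network has a deadlock-free routing with 12 channels that assigns a shortest path to each ordered pair of vertices. For rational lengths, it can be computed in polynomial time.

### 4.1 Schedule Representation

**Definition 4.2 (Schedule).** A *schedule* is a finite word of darts. It *serves* a path if the darts of the path, in order, form a subsequence of the word.

Regard each occurrence of a dart as a channel. A served path uses channels from left to right, so the dependency graph is acyclic. It therefore suffices to serve one shortest path per pair while writing each dart at most 12 times.

We break ties by powers of two, as in [1]. Add $\eta2^j$ to the length of the $j$th edge, for a sufficiently small $\eta>0$. Distinct paths then have distinct lengths, and the new shortest paths are shortest for the original lengths. Delete every edge that is not the shortest path between its ends.

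A *region* is a connected induced subgraph of the resulting graph $G$. A *geodesic* of a region $K$ is a shortest path within $K$. Uniqueness gives three properties:

- **(G1)** Subpaths and reversals of geodesics are geodesics. A geodesic that stays in a smaller region is a geodesic of that region.
- **(G2)** Two geodesics of $K$ are disjoint or meet in one common subpath, possibly a single vertex.
- **(G3)** An edge with both ends on a geodesic belongs to that geodesic.

### 4.2 Crosscuts and Cells

Let $K$ be a region with at least two vertices, and ignore the rest of $G$. Enclose $K$ in a circle. From every outer vertex, draw two arcs to the circle through the unbounded face. We call them *stubs*, and draw them side by side with nothing between them. Choose an outer vertex $x$ and give it one more stub, the *root stub*. Stubs are disjoint except at their ends in $K$.

**Definition 4.3 (Crosscut).** For distinct outer vertices $a,b$, the *crosscut* $\Gamma_{ab}$ consists of their geodesic and one stub at each end. The crosscut $\Gamma_{aa}$ consists of the two side-by-side stubs at $a$.

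A crosscut divides the open disk into two open connected sides. The boundary of each side contains the whole crosscut and an arc of the circle. The *near side* is the one containing the interior of the root stub, and the other is the *far side*.

**Definition 4.4 (Cell).** Let $N(v)$ be the set of crosscuts whose near side contains $v$. The *cells* of $K$ are the connected components left after deleting all edges $\{u,v\}$ with $N(u)\ne N(v)$. A dart $(u,v)$ is

- a *departure* if $N(v)\not\subseteq N(u)$;
- an *arrival* if $N(u)\not\subseteq N(v)$;
- a *transfer* if it is an arrival but not a departure, that is, if $N(v)\subsetneq N(u)$.

**Remark 4.5.** A dart joins different cells exactly when it is a departure, an arrival, or both. Reversal exchanges departures and arrivals. If $(u,v)$ is a dart and $\Gamma\in N(v)\setminus N(u)$, then $u$ lies on $\Gamma$, by planarity.

The near side of $\Gamma_{aa}$ contains every vertex except $a$. Hence each outer vertex is a cell by itself, every dart leaving it is a departure, and every dart entering it is an arrival. In particular, cells are regions smaller than $K$.

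**Proposition 4.6 (Cell boundaries).** A vertex of a cell $C$ is outer in $C$ if it lies on a crosscut of $K$, or if it has a neighbor in $K$ outside $C$.

### 4.3 Sweeps

Let $T$ be the tree of geodesics of $K$ from $x$. We list the darts of $K$ by visiting $x$. To visit a vertex $w$, write down the darts leaving $w$ in clockwise order, starting just after its parent edge, or just after the root stub if $w=x$. Immediately after writing a dart to a child, visit that child. The dart from $w$ to its parent is thus written last.

Every dart is listed once. Call the resulting order $\prec_+$, and define $\prec_-$ in the same way with counterclockwise order.

**Definition 4.7 (Anchored geodesic).** A geodesic of $K$ with at least one edge is *anchored* if its first dart is a departure and its last dart is an arrival.

**Proposition 4.8 (Two sweeps).** The darts of every anchored geodesic increase in $\prec_+$ or increase in $\prec_-$.

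The *sweeps* $\sigma_+(K)$ and $\sigma_-(K)$ are these two lists, restricted to the darts of edges that lie on some anchored geodesic of $K$.

### 4.4 The Hierarchical Schedule

For a single vertex, let $U(K)$ be the empty word. Otherwise, number the cells $C_1,\dots,C_r$ by non-increasing $|N|$. Let $\tau_j$ list, in any order, the transfers whose tail is in $C_j$. Define

$$U(K)=U(C_1)\,\tau_1\;\cdots\;U(C_r)\,\tau_r\;\sigma_+(K)\,\sigma_-(K). \tag{2}$$

Each recursive call chooses its own circle, stubs and root.

**Proposition 4.9 (All geodesics are served).** Let $K$ be a region.

1. $U(K)$ serves every geodesic of $K$ that ends at an outer vertex of $K$.
2. Every geodesic of $K$ is a path served by $U(K)$ followed by a path served by $\overline{U(K)}$. Either path may be trivial.

**Proposition 4.10 (Three levels per edge).** The two darts of any edge occur at most 12 times in total in $U(G)$.

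Consequently, the word $U(G)\,\overline{U(G)}$ serves every geodesic of $G$ and contains each dart at most 12 times. This is the routing of Theorem 4.1.

## 5 Implementation

For an $n$-vertex network, the recursion creates fewer than $2n$ regions. Each has $O(n^2)$ geodesics and crosscuts. The sides of a crosscut are found by a search in the embedded graph, and anchored geodesics are found by inspecting all pairs. Tie-breaking can be done lexicographically. The construction therefore takes polynomial time.

Forwarding is local. The output link depends only on the current switch and the destination, because geodesics are unique. On that link, a packet takes the first channel that comes after its current channel in the schedule. A newly injected packet takes the first channel of the link. Greedy matching finds a subsequence whenever one exists, so this rule never fails. The packet needs to carry only its destination.

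## 6 Further Results

### 6.1 Buffers and Nonplanar Networks

Under store-and-forward switching, the resources are buffers at vertices [6]. A route selects one buffer at each of its vertices, and deadlock freedom again means an acyclic dependency graph. The following bound does not depend on the degrees.

**Theorem 6.1 (Constant buffers).** Every planar network has a deadlock-free store-and-forward routing, with one shortest path per ordered pair, that uses at most 74 buffers per vertex.

The channel bound degrades gradually beyond the plane.

**Corollary 6.2.** Deadlock-free shortest-path routing is possible with $12+p$ channels on a network that becomes planar after deleting $p$ vertices. This includes networks drawn with $p$ edge crossings. On a network of orientable genus $g$, it is possible with $15(4g+1)$ channels.

### 6.2 Joint Routing and Switch Placement

**Theorem 6.3 (Deadlock-free designs).** There is an absolute constant $\gamma$ such that the following hold for every feasible instance of Section 3.1.

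1. If $S_{\max}\ge|\mathcal H|$, some global minimizer of (1) is deadlock-free with 12 channels.
2. For any $S_{\max}$ and any design, there is a design on a subset of the same switches that is deadlock-free with one channel. Its wirelength, and the length of each of its routes, are at most $\gamma$ times the original values.

The design in part 2 is feasible in the unmodified model of [1]: it has no virtual channels and no parallel links. So deadlock freedom raises the optimum of (1) by a factor of at most $\gamma$, uniformly in the blockages, the budget and $\lambda$.

For comparison, linking the first and last switch of every route directly also prevents deadlock. That raises (1) by a factor of at most $1+1/\lambda$ when $\lambda>0$, but it can multiply the wirelength by an unbounded factor.

### 6.3 Limitations

Our lengths are symmetric, each pair receives a single route, and packets may change channel between hops. We do not treat protocol-level deadlock or congestion. Theorem 6.3 bounds the cost of deadlock freedom, but does not compute an optimal placement. Its constant $\gamma$ is large. The best possible number of channels for planar networks lies between 2 and 12, and we do not determine it.

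## 7 Conclusion

A fixed number of virtual channels supports exact, deadlock-free shortest-path routing on every undirected planar network. A synthesis tool that produces planar topologies can therefore optimize lengths first and assign channels afterwards, without giving up any length. It remains open whether a constant bound also holds for asymmetric lengths, or for every family of networks that excludes a fixed minor.

## References

1. D. Gailhard, U. Lecerf, E. Tartaglione, D. Conte, L. Naviner, J. H. Giraldo. Validity-preserving hierarchical RL for joint routing and switch placement in EDA. arXiv:2609.39749, 2026.
2. W. J. Dally, C. L. Seitz. Deadlock-free message routing in multiprocessor interconnection networks. *IEEE Trans. Computers*, 1987.
3. M. D. Schroeder et al. Autonet: a high-speed, self-configuring local area network using point-to-point links. *IEEE JSAC*, 1991.
4. T. Skeie, O. Lysne, I. Theiss. Layered shortest path (LASH) routing in irregular system area networks. *IPDPS*, 2002.
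5. J. Domke, T. Hoefler, W. E. Nagel. Deadlock-free oblivious routing for arbitrary topologies. *IPDPS*, 2011.
6. P. M. Merlin, P. J. Schweitzer. Deadlock avoidance in store-and-forward networks I. *IEEE Trans. Communications*, 1980.
7. C. J. Glass, L. M. Ni. The turn model for adaptive routing. *J. ACM*, 1994.
8. R. Cypher, L. Gravano. Requirements for deadlock-free, adaptive packet routing. *PODC*, 1992.
9. Z. Diao, R. Sun. Minimal deadlock-free routing for degree-six triangular-lattice meshes and tori with two forbidden turns. arXiv:2609.09746, 2026.
10. R. V. Boppana, S. Chalasani. Fault-tolerant wormhole routing algorithms for mesh networks. *IEEE Trans. Computers*, 1995.
11. U. Mendlovic, Y. Matias. Existence of deadlock-free routing for arbitrary networks. arXiv:2503.04583, 2025.
12. B. Awerbuch, S. Kutten, D. Peleg. On buffer-economical store-and-forward deadlock prevention. *IEEE Trans. Communications*, 1994.
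13. P. Iff, T. Hoefler. LASH-PAT: deadlock-free adaptive shortest-path routing for inter-chiplet interconnects. arXiv:2611.22937, 2026.
14. A. Gupta, A. Kumar, R. Rastogi. Traveling with a Pez dispenser (or, routing issues in MPLS). *FOCS*, 2001.
15. P. N. Klein. Multiple-source shortest paths in planar graphs. *SODA*, 2005.
16. H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *SODA*, 2024.
17. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
18. D. Eppstein. Dynamic generators of topologically embedded graphs. *SODA*, 2003.
19. J. L. Ganley, J. P. Cohoon. Routing a multi-terminal critical net: Steiner tree construction in the presence of obstacles. *ISCAS*, 1994.

# Appendix

## A Proofs

### A.1 Cell Boundaries

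*Proof of Proposition 4.6.* Suppose first that $v\in C$ lies on a crosscut $\Gamma$. Then $\Gamma\notin N(v)$. Since $N$ is constant on $C$, the near side of $\Gamma$ contains no vertex of $C$. An edge of $C$ meeting the near side would have both ends on $\Gamma$, and so would belong to $\Gamma$ by (G3). Hence the near side is disjoint from $C$. It is connected, reaches the circle, and has $v$ on its boundary. Thus $v$ is outer in $C$.

Now suppose that $v$ has a neighbor $w$ outside $C$. If $(v,w)$ is a departure, then $v$ lies on a crosscut and the first case applies. Otherwise $(v,w)$ is an arrival, so $w$ lies on some $\Gamma\in N(v)$. All of $C$ lies in the near side of this crosscut. Following the edge from $v$ to $w$, and then $\Gamma$, we reach the circle without meeting $C$ again. Thus $v$ is outer in $C$. ∎

### A.2 Anchored Geodesics Follow a Sweep

Let $\prec$ be either of the two orders. The darts whose tail is in the subtree of $w$ form an interval $J_w$ of $\prec$. For a non-tree dart $f$, let $Z_f$ be the cycle that its edge forms with $T$.

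**Lemma A.1.** A dart whose edge is not on $Z_f$ runs inside $Z_f$ if and only if it is listed between $f$ and $\bar f$.

*Proof.* Trace the boundary of a thin neighborhood of $T$ and the root stub, starting at the circle. A tree dart is listed when this curve begins to run along it. A non-tree dart is listed when the curve crosses it near its tail. The curve starts outside $Z_f$ and crosses $Z_f$ exactly twice, when $f$ and $\bar f$ are listed. Any dart not on $Z_f$ is on the same side as the curve at the moment it is listed. ∎

The two orders trace this curve in opposite directions. They therefore list the non-tree darts in opposite orders. The same holds for the darts leaving a fixed vertex, other than the dart to its parent.

**Lemma A.2.** If $f$ is a non-tree dart of an anchored geodesic $Q$, then $Q$ does not enter the interior of $Z_f$.

*Proof.* Write $Q=(v_0,\dots,v_m)$. Its first dart is a departure, so some crosscut $\Gamma$ contains $v_0$ and has $v_1$ in its near side. By (G2), $Q$ meets $\Gamma$ only in $v_0$. Hence $Q$ avoids the far side.

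Take any vertex of $Q$, and consider the root stub followed by the tree path to that vertex. This curve starts in the near side and ends in the near side or on $\Gamma$. By (G2), its intersection with $\Gamma$ is empty or connected. So it also avoids the far side.

It follows that $Z_f$ avoids the far side. The far side is connected and reaches the circle, so it lies outside $Z_f$. Since $v_0$ is on its boundary, $v_0$ is not in the interior of $Z_f$. The reverse of $Q$ is also anchored, so the same holds for $v_m$.

The cycle $Z_f$ consists of the edge of $f$ and two geodesics, each starting at an end of $f$. By (G2), $Q\cap Z_f$ is a single subpath of $Q$. Each remaining piece of $Q$ avoids $Z_f$ and contains $v_0$ or $v_m$. It therefore lies outside $Z_f$. ∎

*Proof of Proposition 4.8.* Delete the non-tree edges of an anchored geodesic $Q$. This leaves paths of $T$, possibly single vertices, which we call *segments*. The *apex* of a segment is its vertex closest to the root.

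A segment with apex $w$ lies in the subtree of $w$. We will use the following observation.

> **(∗)** A non-tree edge of $Q$ that adjoins this segment has its other end outside the subtree of $w$.

Otherwise, the part of $Q$ between that end and $w$ would be the tree path, by uniqueness of geodesics. It could then contain no non-tree edge.

Call a non-tree dart $f$ *forward* if $f\prec\bar f$. If $Q$ enters an apex by $d$ and leaves it by $g$, call this turn *forward* if $\bar d\prec g$. Otherwise, call the dart or turn *backward*. Exchanging $\prec_+$ and $\prec_-$ flips all of these labels. So does reversing $Q$.

*All labels agree.* Non-tree darts and apex turns alternate along $Q$, so it suffices to compare a non-tree dart with the turn in an adjoining segment. Suppose that they disagree. After the two flips, we may assume that a forward dart $f=(a,b)$ precedes a backward turn $(d,g)$ at the apex $w$.

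By (∗), $f\notin J_w$, whereas $\bar f\in J_w$. Since $f$ is forward, it precedes all of $J_w$, including $g$. If $b=w$, then $\bar d=\bar f$. Otherwise $\bar d$ leads to the child of $w$ whose subtree contains $b$, and $\bar d\prec\bar f$. In both cases,

$$f\prec g\prec\bar d\preceq\bar f .$$

The two edges of $Z_f$ at $w$ are the edge of $d$ and the parent edge of $w$. The edge of $g$ is neither, because $Q$ is simple and $w$ is an apex. By Lemma A.1, $g$ runs inside $Z_f$. This contradicts Lemma A.2.

*The darts increase.* Choose the order in which all labels are forward. Let $d=(u,w)$ and $g$ be consecutive darts of $Q$.

If $u$ is the parent of $w$, then $d$ precedes $J_w$, which contains $g$. Otherwise $\bar d\prec g$, because either $g$ leads to the parent and is last in $J_w$, or $w$ is an apex. Two cases remain.

- If $d$ is a non-tree dart, then $d\prec\bar d\prec g$.
- If $u$ is a child of $w$, then $d\in J_u$. This interval immediately follows $\bar d$ and does not contain $g$, so $d\prec g$. ∎

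### A.3 All Geodesics Are Served

*Proof of Proposition 4.9.* We prove both statements by induction on the size of $K$. They are trivial for a single vertex.

Call a geodesic of $K$ *ascending* if it contains no departure and its last vertex is outer in its cell. We claim that $U(C_1)\tau_1\cdots U(C_r)\tau_r$ serves every ascending geodesic.

Such a path changes cell only through transfers. These strictly decrease $|N|$, so the path visits cells in increasing order of index. Each maximal piece inside a cell $C_j$ is a geodesic of $C_j$. It ends at an outer vertex of $C_j$, by Proposition 4.6 or, for the last piece, by assumption. By induction, $U(C_j)$ serves the piece, and $\tau_j$ contains the next transfer. This proves the claim.

*Statement 1.* Let $Q$ end at an outer vertex of $K$, which is a cell by itself. If $Q$ has no departure, it is ascending. Otherwise, split $Q$ at the tail of its first departure. The first part is ascending, by Proposition 4.6. The second part ends with an arrival, by Remark 4.5, so it is anchored. By the claim and Proposition 4.8, the word (2) serves $Q$.

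*Statement 2.* If $Q$ stays in one cell $C_j$, apply induction and the fact that $U(C_j)$ is a subword of $U(K)$. Otherwise, choose two vertices $y,z$ on $Q$ as follows.

- If some departure occurs no later than some arrival, let $y$ be the tail of the first departure and $z$ the head of the last arrival.
- Otherwise, all arrivals strictly precede all departures. Let $y=z$ be the tail of the first departure or, if there is none, the head of the last arrival.

Both $y$ and $z$ are ends of edges between different cells, so both are outer in their cells. The part of $Q$ up to $y$ is ascending. The part from $y$ to $z$ is trivial or anchored. Hence $U(K)$ serves $Q$ up to $z$.

The remainder of $Q$ has no arrival, so its reverse is ascending. The remainder is therefore served by $\overline{U(K)}$. ∎

### A.4 Each Edge Is Used at Three Levels

*Proof of Proposition 4.10.* The regions of the recursion that contain an edge $e$ form a chain $G=K_0\supset\dots\supset K_h$. The ends of $e$ lie in different cells of $K_h$.

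Each region contributes at most four occurrences of the darts of $e$ through its two sweeps. Only $K_h$ can list a dart of $e$ as a transfer, and it lists at most one. If $e$ occurs in no sweep of a region $K_j$ with $j\le h-2$, the total is at most $2\cdot4+1=9$.

Suppose instead that $e$ lies on an anchored geodesic $Q$ of $K_j$, where $j\le h-2$. Consider the maximal subpath of $Q$ in $K_{j+1}$ that contains $e$. The first and last darts of $Q$ join different cells, so both ends of this subpath have neighbors in $K_j$ outside $K_{j+1}$. By Proposition 4.6, they are outer in $K_{j+1}$. By (G1), the subpath is part of a crosscut of $K_{j+1}$.

Apply Proposition 4.6 again, now to the region $K_{j+1}$. Both ends of $e$ are outer in $K_{j+2}$. By Remark 4.5, they are separate cells of $K_{j+2}$, and both darts of $e$ are departures there.

Thus $h=j+2$, and neither dart of $e$ is a transfer. Only $K_{h-2}$, $K_{h-1}$ and $K_h$ contribute, and the total is at most $3\cdot4=12$. ∎

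Together with Sections 4.1 and 5, this completes the proof of Theorem 4.1.

### A.5 Constantly Many Buffers

A word of vertices *serves* a path if the vertex sequence of the path is a subsequence of it. Each occurrence of a vertex is one buffer.

**Lemma A.3.** For every region $K$ with at least two vertices, some word $\Sigma(K)$ serves all anchored geodesics of $K$. It contains only vertices of these geodesics, each at most 12 times.

*Proof.* Let $\theta$ list the vertices by decreasing depth in $T$, and then by increasing depth. It serves every path of $T$, in particular the first and last segments of an anchored geodesic.

For the other segments, fix an order $\prec$ and a vertex $w$. Divide $J_w$ into consecutive *blocks*, one for each dart leaving $w$. The block of a dart to a child $u$ also contains $J_u$.

Call a non-tree dart in $J_w$ *early* if its reverse precedes $J_w$, and *late* if its reverse follows $J_w$. By Lemma A.1, the darts of two non-tree edges cannot interleave. So every early dart precedes every late dart. Let $M$ be the last block containing an early dart, if there is one.

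Insert a copy of $w$ into the list of darts at each of the following places, when it exists:

- just before $J_w$;
- just before the dart from $w$ to its parent;
- just before $M$;
- just after $M$.

Do this for every $w$ and erase the darts. The two orders give words $\nu_+$ and $\nu_-$.

Take an anchored geodesic and the order in which all its labels are forward. Let $w$ lie in a segment other than the first or last, with incoming dart $d$ and outgoing dart $g$. We show that a copy of $w$ lies between $d$ and $g$.

If $d$ comes from the parent, it precedes $J_w$. By (∗), the same is true if $d$ is a non-tree dart. In these cases the first copy works. If $g$ leads to the parent, the second copy works.

In the remaining case, $w$ is an apex and $d$ comes from a child. By (∗), the reverse of the preceding non-tree dart is early, and it lies in the block of $d$. Likewise, the next non-tree dart is late, and it lies in the block of $g$. Hence $M$ lies weakly between these two distinct blocks, and one of the copies beside $M$ works.

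So $\theta\,\nu_+\nu_-\,\theta$ serves every anchored geodesic, with at most $2+4+4+2=12$ copies of each vertex. Delete the vertices that lie on no anchored geodesic. ∎

*Proof of Theorem 6.1.* Let $V(K)$ be the one-letter word when $K$ is a single vertex. Otherwise let

$$V(K)=V(C_1)\cdots V(C_r)\,\Sigma(K).$$

The induction of Section A.3 applies to vertex words. Transfers need no letters, and Lemma A.3 replaces Proposition 4.8. It shows that $V(G)$, followed by its reversal, serves every geodesic.

Suppose that $v$ lies on an anchored geodesic of $K$. The maximal piece of this geodesic in the cell of $v$ has both ends outer in that cell. So $v$ lies on a crosscut one level below $K$, is outer two levels below, and is a cell by itself three levels below, unless it becomes one earlier.

Hence $v$ occurs in at most three words $\Sigma(K)$, and once as a single vertex. Including the reversal, it occurs at most $2(3\cdot12+1)=74$ times. ∎

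### A.6 Nonplanar Networks

*Proof of Corollary 6.2.* Break ties as in Section 4.1. The *tree word* of a rooted tree lists the darts toward the root by decreasing depth, and then the other darts by increasing depth. It contains each dart once and serves every path of the tree.

A geodesic through one of the $p$ deleted vertices is a path in the shortest-path tree of that vertex. Any other geodesic is a geodesic of a planar component of what remains. Concatenate the $p$ tree words and the schedules of these components. Each dart occurs at most $12+p$ times.

For genus $g$, let $T$ be a shortest-path tree. The tree–cotree decomposition [18] gives at most $2g$ non-tree edges such that deleting the vertices on the root paths of their ends leaves a planar graph. A geodesic meets each of these at most $4g$ root paths in at most one subpath. Its vertex sequence therefore splits into at most $4g$ paths of $T$ and at most $4g+1$ geodesics of planar components, joined by single darts.

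Let $P$ concatenate the schedules of the planar components, let $E$ list all darts, and let $\Theta$ be the tree word of $T$. The word $(P\,E\,\Theta\,E)^{4g+1}$ serves every geodesic and contains each dart at most $15(4g+1)$ times. ∎

### A.7 Deadlock-Free Designs

A dart leaving a terminal is always first on its route, and a dart entering one is always last. Neither can lie on a dependency cycle. We therefore keep the terminal links, and change each route only between its first and last switch. Switches at the same position are merged, which increases no length.

*Proof of Theorem 6.3, part 1.* By the proposition on optimal switch placement in [1], some optimal design has all its switches in $\mathcal H$. A shortest obstacle-avoiding rectilinear path between two grid points can be drawn on the grid [19]. Draw all switch-to-switch links in this way. Their union is a plane subgraph of the grid, no longer than the links together.

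Put a switch at every vertex of this subgraph. At most $|\mathcal H|$ switches are then in use. In each component, route between first and last switches by Theorem 4.1. Neither the wirelength nor any route length increases, so the design remains optimal. ∎

For part 2, we use two published results.

- **Steiner point removal [16].** There is an absolute constant $\alpha\ge1$ with the following property. For every planar network with metric $\delta$ and every nonempty vertex set $X$, some planar network on the vertex set $X$ has all its distances between $\delta$ and $\alpha\delta$.
- **Light spanners [17].** Every planar network has a spanning subgraph that stretches distances by at most 3, and whose length is at most twice that of a minimum spanning tree.

*Proof of Theorem 6.3, part 2.* Draw the switch-to-switch links as shortest rectilinear paths. Their union is a plane graph, once bends and meeting points are made vertices. We treat its components separately.

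Fix a component, with switch set $S$, total length $W$ and path metric $\delta$. A new link between $s,s'\in S$ has length at most $\delta(s,s')$. An old route with first switch $s$ and last switch $s'$ has length at least $\delta(s,s')$ between them.

Put $k=78$. If $|S|\le k$, link the first and last switch of each route directly. This creates no dependency between switch-to-switch darts, lengthens no route, and uses length at most $k^2W$. From now on, assume that $|S|>k$.

*Groups.* Let $A(s)$ consist of $k$ switches nearest to $s$, including $s$ itself, and let $\rho(s)$ be their largest distance from $s$. Doubling a spanning tree gives a cyclic tour of $S$ of length at most $2W$. The value $\rho(s)$ is at most the length of the next $k-1$ steps of this tour. Hence

$$\sum_{s\in S}\rho(s)\le 2kW. \tag{3}$$

Scan the switches by non-decreasing $\rho$. Make $s$ a *center* if $A(s)$ is disjoint from $A(c)$ for every earlier center $c$. The sets $A(c)$ of the centers are the *groups*. Let $c(s)=s$ if $s$ is a center. Otherwise, let $c(s)$ be an earlier center whose group meets $A(s)$. For every switch $s$ and all distinct centers $c,c'$,

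$$\rho(c(s))\le\rho(s),\qquad \delta(s,c(s))\le2\rho(s),\qquad \rho(c)\le\delta(c,c'). \tag{4}$$

The last inequality holds because $c'\notin A(c)$.

*A planar network on the centers.* Apply Steiner point removal to the set of centers. The tour shows that the resulting network has a spanning tree of length at most $2\alpha W$. Its light spanner $F$ is planar, has length at most $4\alpha W$, and has distances between $\delta$ and $3\alpha\delta$.

By Section A.5, some vertex word serves a shortest path of $F$ for every pair of centers, and contains each center at most 74 times. Assign the occurrences of each center $c$ to distinct switches in $A(c)$, called *relays*. Choose four further switches in $A(c)$: two *entrances*, numbered 1 and 2, and two *exits*, numbered 1 and 2.

Give each switch $s$ one entrance and one exit in the group of $c(s)$. Both have number 1, with two exceptions:

- If $s$ is itself an exit with number $j$, in any group, then its entrance has number $j$.
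- If $s$ is itself an entrance with number $j$, in any group, then its exit has number $3-j$.

*New routes.* Consider a route with first switch $s$ and last switch $s'$. If $s=s'$, no link is needed. If $s'\in A(s)$ or $s\in A(s')$, use a direct link.

Otherwise, match a served shortest path of $F$ from $c(s)$ to $c(s')$ into the vertex word. This gives a sequence of relays. Go from $s$ to its entrance, through these relays, to the exit of $s'$, and then to $s'$. Omit a step whose two ends coincide.

*Deadlock freedom.* Direct routes create no dependency between switch-to-switch darts. The other routes use three kinds of such darts:

- *initial* darts, from a switch to its entrance;
- *middle* darts, from an entrance or relay to a relay or exit;
- *final* darts, to a switch from its exit.

A middle dart neither ends at an entrance nor starts at an exit, so it is of no other kind. A dart that is both initial and final would lead from an exit to an entrance. Their numbers would have to be equal for it to be initial, and different for it to be final. So the three kinds are disjoint.

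Put the initial darts first and the final darts last. Between them, order the middle darts by their tails: entrances first, then relays in the order of the vertex word. Every route increases in this order. Erasing loops leaves a subsequence of its darts, so it makes the route simple and keeps it increasing. One channel therefore suffices.

*Route lengths.* A direct route does not get longer. For any other route, $\rho(s)$ and $\rho(s')$ are at most $\delta(s,s')$. By (4), the first two steps have total length at most $5\rho(s)$, and the last two at most $5\rho(s')$. Also by (4), a link between the groups of distinct centers $c,c'$ has length at most $3\delta(c,c')$. The new path from $s$ to $s'$ thus has length at most $(10+9\alpha)\,\delta(s,s')$.

*Wirelength.* Each edge of $F$ gives at most $k^2$ links between relays, for a total length of at most $12k^2\alpha W$. The links inside the group of $c$ have total length at most $k^2\rho(c)$. The direct links from $s$ to $A(s)$, together with the links to the entrance and exit of $s$, have total length at most $(k+6)\rho(s)$. By (3), the new switch-to-switch links have total length at most

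$$\bigl(12k^2\alpha+2k(k^2+k+6)\bigr)\,W .$$

Let $\gamma$ be this coefficient, which also exceeds $k^2$ and $10+9\alpha$. The values $W$ of the components add up to at most the old switch-to-switch wirelength, which completes the proof. ∎
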